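# A Two-Thirds Law for Persistent Subspace Orthogonality in Smooth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with an orthogonal Jacobian can be nonlinear only by having creases. Persistent subspace orthogonality, proposed by Massucco, Murari and Schönlieb, asks for isometry only on a subspace, which may move with the input. We ask how large this subspace can be before a network without creases must become linear in some direction. For 1-Lipschitz networks of width $n$, the threshold is $2n/3$, whatever the depth and architecture. If the subspace has dimension $k>2n/3$, then $3k-2n$ orthonormal coordinates pass through every layer unchanged up to translation, and affect nothing else. Real analytic examples show that this count is exact. For maps $\mathbb R^n\to\mathbb R^m$, we prove that the exact count is determined by a family of sums-of-squares identities. In particular, a smooth 1-Lipschitz map $\mathbb R^{2m-3}\to\mathbb R^m$ can be isometric on $m-1$ dimensions everywhere, without copying a coordinate, if and only if $m\in\{2,3,5,9\}$.

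## 1 Introduction

Backpropagation multiplies a gradient by one Jacobian per layer, so deep networks are easier to train when these Jacobians preserve norms [22]. Exact preservation is restrictive. A piecewise $C^1$ map with orthogonal Jacobian is piecewise affine [5], and a smooth one is a rigid motion. For this reason, the layers with orthogonal Jacobian in [1] use activations such as ReLU and the absolute value.

Massucco, Murari and Schönlieb [1] also propose a weaker condition, *persistent subspace orthogonality* (PSO). At almost every input $x$, some subspace $W_x$ must be carried isometrically through all the layers. Their constructions are 1-Lipschitz and again piecewise affine, and they leave a structure theory for PSO to future work. We study the following question.

> How large can the persistent subspace of a smooth 1-Lipschitz network be, if the network does not simply copy part of its input?

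Two layers show what is at stake. The first is

$$
(x_1,x_2)\longmapsto(\cos x_1,\sin x_1). \tag{$\mathcal A$}
$$

It is isometric on a fixed line and copies no coordinate. Parallel copies give $\dim W_x=n/2$. If the subspace is fixed in advance, a classical cylinder theorem shows that this is optimal (Remark 3.8). However, PSO allows the subspace to move. Consider the map of $\mathbb C\times\mathbb R=\mathbb R^3$ defined implicitly by

$$
\bigl(y(1+|y|^2+it),\ t\bigr)\longmapsto\bigl(y(1-|y|^2-it),\ \sqrt3\,|y|^2\bigr),\qquad y\in\mathbb C,\ t\in\mathbb R. \tag{$\mathcal B$}
$$

We show in Section 4 that this map is real analytic and 1-Lipschitz, that it copies no coordinate, and that its Jacobian is isometric on a plane at every point. These planes form a contact structure. Parallel copies now give $\dim W_x=2n/3$. We prove that no smooth 1-Lipschitz network does better.

### Main contributions

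For all $n,m,k$, we characterize the number of coordinates that a smooth 1-Lipschitz map $\mathbb R^n\to\mathbb R^m$ must copy if its Jacobian is everywhere isometric on $k$ dimensions (Theorem 3.6). The number is

$$
\max\{0,\ k-D(m-k,\,n-k)\},
$$

where $D$ is the largest dimension in which a certain sums-of-squares identity exists. We show that the second derivatives of any such map satisfy this identity. Conversely, we turn every instance of the identity into a globally defined analytic layer.

We compute $D$ in a range that includes all $n\le m$. For networks of constant width, this gives the two-thirds law and a normal form for every layer (Theorem 5.1). We also prove a version on bounded domains that is independent of the size of the second derivatives (Theorem 3.9).

### Outline of the paper

Section 2 discusses earlier work. Section 3 states the characterization, and Section 4 constructs the extremal layers. Section 5 applies the results to deep networks. Section 6 tests the hypotheses, and Section 7 lists what remains open. The longer proofs are in the appendices.

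### Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\mathcal O(n)$ for the orthogonal group. The Jacobian of $F$ is $F'(x)$, and $F''(x)$ is its second derivative, viewed as a symmetric bilinear map. When $\|F'(x)\|_2\le1$, we set

$$
W_x=\ker\bigl(I_n-F'(x)^\top F'(x)\bigr)=\{v:\ |F'(x)v|=|v|\}.
$$

For a network with 1-Lipschitz layers, this space contains the persistent subspace of [1]. The two coincide when the layerwise subspaces are chosen as large as possible. The backward map $F'(x)^\top$ is isometric on $F'(x)W_x$, which has the same dimension.

## 2 Related works

**Gradient norm preservation.** Anil, Lucas and Grosse [2] show that a scalar network with spectral norm constraints, monotone 1-Lipschitz entrywise activations and unit gradient norm is affine. The characterization in [1] concerns a particular family of layers with orthogonal Jacobians. Without any isometry requirement, norm-constrained networks approximate all vector-valued 1-Lipschitz maps [9, 17]. Our results concern partial isometry and assume no architecture.

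**Isometric immersions and submersions.** The two extreme cases of our problem are classical. For $k=n$, the map is an isometric immersion of flat space. The nullity estimate of Chern and Kuiper [3] and the cylinder theorems of Hartman and Nirenberg [12] and Hartman [11] show that it splits off $2n-m$ coordinates. This is the closest earlier result. Jerrard and Pakzad [14] prove local developability of such immersions under Sobolev regularity. For $k=m$, the map is a Riemannian submersion onto Euclidean space, and hence an orthogonal projection up to a rigid motion; see [10] for the general theory. To our knowledge, the range $k<\min\{n,m\}$, with a moving subspace and unconstrained remaining singular values in $[0,1]$, has not been treated.

**Partial isometries.** Datta [7] and D'Ambra, De Leo and Loi [6] study maps that are isometric along a prescribed distribution. They prove existence and flexibility results, in class $C^1$ or in high codimension. Ciosmak [4] studies the maximal sets on which a 1-Lipschitz map preserves distances. We determine when a condition on the Jacobian forces these sets to be large.

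**Ideas used in the proofs.** Lemma A.1 is a common extension of the Gauss equation and O'Neill's curvature formula [19]. The upper bound on $D$ adapts an argument of Otsuki [21]. Lemma A.3 uses a convex hull property in the spirit of Osserman [20]. The construction in Section 4 uses Minty's parametrization of monotone maps [16].

## 3 Theoretical characterization: smooth subspace orthogonality

We first fix the class of maps and say what it means to copy coordinates.

**DEFINITION 3.1 (Creaseless map).** Let $\Omega\subseteq\mathbb R^n$ be open. A map $F:\Omega\to\mathbb R^m$ is *creaseless* if it is differentiable, $F'$ is locally Lipschitz, and $F$ is $C^2$ on an open subset $\Omega_0\subseteq\Omega$ of full measure. We denote by $\mathcal S_k(\Omega,\mathbb R^m)$ the set of creaseless maps with

$$
\|F'(x)\|_2\le1\quad\text{and}\quad\dim W_x\ge k\qquad\text{for almost every }x\in\Omega.
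$$

Both conditions are closed, so they then hold at every point. All $C^2$ maps are creaseless. So are networks with ELU or softsign activations, because an analytic preactivation on a connected open set is either constant or takes each value on a null set.

**DEFINITION 3.2 (Bypass).** A map $F:\mathbb R^n\to\mathbb R^m$ has a *bypass of dimension $s$* if there are $P\in\mathcal O(n)$, $Q\in\mathcal O(m)$, $c\in\mathbb R^s$ and $G:\mathbb R^{n-s}\to\mathbb R^{m-s}$ such that

$$
Q^\top F\bigl(P(y,z)\bigr)=\bigl(y+c,\ G(z)\bigr)\qquad\text{for all }y\in\mathbb R^s,\ z\in\mathbb R^{n-s}. \tag{3.1}
$$

It is *bypass-free* if it has no bypass of positive dimension.

The next elementary lemma detects a bypass from lines through a single point.

**LEMMA 3.3.** Let $F:\mathbb R^n\to\mathbb R^m$ be 1-Lipschitz, let $a\in\mathbb R^n$, and let $u_1,\dots,u_s$ be orthonormal. Suppose that $F(a+tu_i)=F(a)+tu_i'$ for all $t\in\mathbb R$, with $|u_i'|=1$. Then the $u_i'$ are orthonormal, and (3.1) holds for any orthogonal $P,Q$ whose first columns are the $u_i$ and the $u_i'$, respectively.

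*Proof.* Expand the inequality

$$
|F(x)-F(a)-tu_i'|^2\le|x-a-tu_i|^2
$$

and let $t\to\pm\infty$. This gives $\langle F(x)-F(a),u_i'\rangle=\langle x-a,u_i\rangle$ for every $x$. Taking $x=a+u_j$ proves orthonormality. Hence the left side of (3.1) has the form $(y+c,G(y,z))$. The Lipschitz bound gives

$$
|y-\tilde y|^2+|G(y,z)-G(\tilde y,z)|^2\le|y-\tilde y|^2,
$$

so $G$ does not depend on $y$. ∎

The algebraic object that governs the problem is modelled on Lagrange's identity $|u|^2|v|^2=\langle u,v\rangle^2+|u\wedge v|^2$.

**DEFINITION 3.4 (Lagrange pair).** Let $E$ be a finite-dimensional real vector space. A *Lagrange pair of type $(p,r)$* on $E$ consists of a symmetric bilinear map $\alpha:E\times E\to\mathbb R^p$ and a skew-symmetric bilinear map $\gamma:E\times E\to\mathbb R^r$ such that

$$
\langle\alpha(u,u),\alpha(v,v)\rangle=|\alpha(u,v)|^2+|\gamma(u,v)|^2\qquad\text{for all }u,v\in E. \tag{3.2}
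$$

The pair is *nondegenerate* if $\alpha(u,u)\ne0$ for all $u\ne0$. We denote by $D(p,r)$ the largest dimension of a space carrying a nondegenerate pair of type $(p,r)$.

The function $D$ is nondecreasing in both arguments. By restriction, nondegenerate pairs exist in every dimension up to $D(p,r)$.

**LEMMA 3.5.** For all $p,r\ge0$:

1. $D(p,r)\le p+r$, and $D(0,r)=0$.
2. $D(p,r)=p+r$ if $r$ is a sum of $p$ numbers from $\{0,1,3,7\}$. This holds if $r\le p$, and also if $r\le7p-10$.
3. $D(1,r)=r+1$ if and only if $r\in\{0,1,3,7\}$.

The proof is in Appendix B. For $1\le k\le\min\{n,m\}$, define

$$
s(n,m,k)=\max\{0,\ k-D(m-k,\,n-k)\}.
$$

Our main result says that this is exactly the bypass dimension forced by subspace orthogonality.

**THEOREM 3.6.** *Let $1\le k\le\min\{n,m\}$ and $s=s(n,m,k)$.*

1. *Every $F\in\mathcal S_k(\mathbb R^n,\mathbb R^m)$ has a bypass of dimension $s$.*
2. *There is a real analytic $F\in\mathcal S_k(\mathbb R^n,\mathbb R^m)$, with $\dim W_x=k$ everywhere, that has no bypass of dimension $s+1$.*

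Part 1 is proved in Appendix A and part 2 in Section 4. The subspaces $W_x$ need not have constant dimension, and they need not be tangent to a foliation. Substituting Lemma 3.5 gives explicit answers.

**COROLLARY 3.7.**

1. *We always have $s(n,m,k)\ge\max\{0,3k-n-m\}$. Equality holds if $n\le m$, and also if $n-k\le7(m-k)-10$.*
2. *For $m\ge2$, the class $\mathcal S_{m-1}(\mathbb R^{2m-3},\mathbb R^m)$ contains a bypass-free map if and only if $m\in\{2,3,5,9\}$.*

The values $s(n,m,n)=\max\{0,2n-m\}$ and $s(n,m,m)=m$ recover the two classical cases of Section 2.

**REMARK 3.8 (A prescribed subspace).** Suppose that $F:\mathbb R^n\to\mathbb R^n$ is $C^2$ and 1-Lipschitz, and that a fixed $k$-dimensional space $V$ lies in every $W_x$. Then $F|_V$ is an isometric immersion. The cylinder theorem and Lemma 3.3 give a bypass of dimension $2k-n$ whenever $k>n/2$. The gain from $n/2$ to $2n/3$ therefore requires a moving subspace.

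### 3.1 Dependence on the domain

In [1], PSO may be imposed only on a region containing the data. The obstruction is already present on such a region.

**THEOREM 3.9.** *Let $F\in\mathcal S_k(\Omega,\mathbb R^m)$ and $s=s(n,m,k)$. Suppose that $\Omega$ contains the closed ball of radius $R$ about $a$. Then there are orthonormal vectors $u_1,\dots,u_s\in W_a$ such that*

$$
F(a+tu_i)=F(a)+tF'(a)u_i\qquad\text{for }|t|\le R/n,\quad i=1,\dots,s.
$$

The proof is in Appendix A. The length of these segments does not depend on any bound for $F''$.

## 4 Extremal layers

We now turn any Lagrange pair into a layer. Let $(\alpha,\gamma)$ be a pair of type $(p,r)$ on $\mathbb R^d$. Define a polynomial map $M:\mathbb R^d\times\mathbb R^r\to\mathbb R^d$ by

$$
\langle M(y,z),h\rangle=\langle\alpha(y,y),\alpha(y,h)\rangle+\langle z,\gamma(y,h)\rangle\qquad\text{for all }h\in\mathbb R^d.
$$

The input and output of the layer are

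$$
X(y,z)=\bigl(y+M(y,z),\ z\bigr),\qquad Y(y,z)=\bigl(y-M(y,z),\ \sqrt3\,\alpha(y,y)\bigr).
$$

**LEMMA 4.1 (Construction).** The map $X$ is a real analytic diffeomorphism of $\mathbb R^{d+r}$. The layer

$$
F_{\alpha,\gamma}=Y\circ X^{-1}:\mathbb R^{d+r}\to\mathbb R^{d+p}
$$

is real analytic and 1-Lipschitz, and it has $\dim W_x=d$ everywhere. If the pair is nondegenerate, the layer is bypass-free.

*Proof.* A dot denotes the derivative at $(y,z)$ in the direction $(h,e)$. Using $\gamma(h,h)=0$ and then (3.2), we get

$$
\begin{aligned}
\langle\dot M,h\rangle
&=2|\alpha(y,h)|^2+\langle\alpha(y,y),\alpha(h,h)\rangle+\langle e,\gamma(y,h)\rangle\\
&=3|\alpha(y,h)|^2+|\gamma(y,h)|^2+\langle e,\gamma(y,h)\rangle.
\end{aligned} \tag{4.1}
$$

Fix $z$ and put $T(y)=y+M(y,z)$. Taking $e=0$ in (4.1) gives $\langle T'(y)h,h\rangle\ge|h|^2$. Thus $T$ is a local diffeomorphism and $|T(y)-T(\tilde y)|\ge|y-\tilde y|$. Its image is open and closed, so $T$ is bijective. It follows that $X$ is bijective with invertible Jacobian, and its inverse is real analytic.

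By (4.1),

$$
|\dot X|^2-|\dot Y|^2=4\langle\dot M,h\rangle+|e|^2-12|\alpha(y,h)|^2=|e+2\gamma(y,h)|^2. \tag{4.2}
$$

The right side is nonnegative, and it vanishes exactly on a $d$-dimensional space of directions. This proves the Lipschitz bound and the dimension count.

If the layer has a bypass, there are unit vectors $(u_1,u_2)$ and $(u_1',u_2')$ for which the polynomial

$$
\langle(u_1,u_2),X(y,z)\rangle-\langle(u_1',u_2'),Y(y,z)\rangle
$$

is constant. Its linear part is $\langle u_1-u_1',y\rangle+\langle u_2,z\rangle$. Hence $u_2=0$ and $u_1'=u_1\neq0$. Its cubic part is then $2\langle\alpha(y,y),\alpha(y,u_1)\rangle$. Evaluating at $y=u_1$ gives $\alpha(u_1,u_1)=0$, so the pair is degenerate. ∎

*Proof of Theorem 3.6, part 2.* Put $d=k-s$, so that $d\le D(m-k,n-k)$. Choose a nondegenerate pair of type $(m-k,n-k)$ on $\mathbb R^d$, and let

$$
F=\mathrm{id}_{\mathbb R^s}\times F_{\alpha,\gamma}.
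$$

This is a real analytic 1-Lipschitz map $\mathbb R^n\to\mathbb R^m$ with $\dim W_x=k$. A bypass of dimension $s+1$ would contain a direction orthogonal to $\mathbb R^s\times\{0\}$. Then $F_{\alpha,\gamma}$ would be an affine isometry on a line, contradicting Lemmas 3.3 and 4.1. ∎

An analytic map that is affine on a segment is affine on the whole line. The same example therefore shows that $s$ cannot be increased in Theorem 3.9. We now describe two families of these layers.

**Division algebra layers.** Let $\mathbb K$ be the real numbers, complex numbers, quaternions or octonions, of real dimension $d$. Since $|\bar uv|=|u||v|$, the maps

$$
\alpha(u,v)=\operatorname{Re}(\bar uv),\qquad\gamma(u,v)=\operatorname{Im}(\bar uv) \tag{4.3}
$$

form a nondegenerate pair of type $(1,d-1)$. Here $M(y,z)=|y|^2y+yz$, with $z\in\operatorname{Im}\mathbb K$. To evaluate the layer at $(\xi,z)$, find the unique nonnegative root $\tau$ of

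$$
\tau\bigl((1+\tau)^2+|z|^2\bigr)=|\xi|^2.
$$

The output is

$$
F(\xi,z)=\bigl(2\xi(1+\tau+z)^{-1}-\xi,\ \sqrt3\,\tau\bigr).
$$

These four layers have $(n,m,k)=(1,2,1)$, $(3,3,2)$, $(7,5,4)$ and $(15,9,8)$. The real case is the arc-length parametrization of Tschirnhausen's cubic, familiar from the theory of Pythagorean-hodograph curves [8]. The complex case is layer $(\mathcal B)$. By (4.2), its isometric planes are the kernels of the contact form $dt+2\operatorname{Im}(\bar y\,dy)$.

**Exterior product layers.** Take $\alpha(u,v)=\langle u,v\rangle$ and $\gamma(u,v)=u\wedge v$ on $\mathbb R^{m-1}$. For every $m\ge2$, this gives a bypass-free layer $\mathbb R^{m(m-1)/2}\to\mathbb R^m$ with $k=m-1$. With a wide enough input, a smooth layer can thus preserve gradient norms on a hyperplane of the output space without copying any coordinate.

## 5 Persistent subspace orthogonality in deep networks

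A bypass of a network with 1-Lipschitz layers must run through each layer. This gives a normal form at any depth.

**THEOREM 5.1 (Two-thirds law).** *Let $F=F_L\circ\cdots\circ F_1$, where each $F_\ell:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, and let $2n/3<k\le n$. Assume one of the following:*

1. *$F$ is creaseless and $\dim W_x\ge k$ almost everywhere;*
2. *$F$ is real analytic and $\dim W_x\ge k$ on a set of positive measure.*

*Then there are $Q_0,\dots,Q_L\in\mathcal O(n)$, vectors $c_\ell$ and 1-Lipschitz maps $G_\ell$ such that, for every $\ell$,*

$$
Q_\ell^\top F_\ell\bigl(Q_{\ell-1}(y,z)\bigr)=\bigl(y+c_\ell,\ G_\ell(z)\bigr),\qquad y\in\mathbb R^{3k-2n},\quad z\in\mathbb R^{3(n-k)}.
$$

*At every depth, the number $3k-2n$ is optimal. For $1\le k\le2n/3$, there are bypass-free networks with real analytic 1-Lipschitz layers and $\dim W_x=k$ everywhere.*

*Proof.* In case 2, the minors of order $n-k+1$ of $I_n-F'^\top F'$ are analytic and vanish on a set of positive measure. They vanish identically, so case 1 applies.

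By Theorem 3.6 and Corollary 3.7, $F$ preserves distances on a subspace $E$ of dimension $3k-2n$. Let $(u_i)$ be an orthonormal basis of $E$. No layer increases distances, so every partial composition also preserves distances on $E$. Hence

$$
(F_\ell\circ\cdots\circ F_1)\Bigl(\sum_i y_iu_i\Bigr)=a_\ell+\sum_i y_iu_i^\ell
$$

for a point $a_\ell$ and an orthonormal family $(u_i^\ell)$. Set $a_0=0$ and $u_i^0=u_i$. Then $F_\ell(a_{\ell-1}+tu_i^{\ell-1})=a_\ell+tu_i^\ell$ for all $t$. Choose $Q_\ell$ with first columns $u_i^\ell$, and apply Lemma 3.3 to each layer.

For the last two assertions, take the map of Theorem 3.6, part 2, as one layer, and let all other layers be orthogonal linear maps. ∎

A smooth network that gives up isometry in only $n-k$ directions thus does all its nonlinear computation in a subnetwork of width $3(n-k)$. Adding layers cannot enlarge this subnetwork.

The local theorem also shows that the creases of the layers in [1] cannot be rounded off while keeping more than two thirds of the isometry. Below, $\operatorname{abs}$ denotes the entrywise absolute value.

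**COROLLARY 5.2.** *Let $A,B\in\mathcal O(n)$ and $b\in\mathbb R^n$. Let $G:\mathbb R^n\to\mathbb R^n$ be any network whose first layer is*

$$
x\mapsto A^\top\operatorname{abs}(Bx+b)\qquad\text{or}\qquad x\mapsto x-2B^\top\operatorname{ReLU}(Bx+b).
$$

*Suppose that $\Omega$ contains the closed ball of radius $R$ about $a=-B^\top b$. If $k>2n/3$, then every $F\in\mathcal S_k(\Omega,\mathbb R^n)$ satisfies $\sup_\Omega|F-G|\ge R/n$.*

*Proof.* The second of the two layers equals $a-B^\top\operatorname{abs}(Bx+b)$. In both cases, therefore, $G(a+v)=G(a-v)$ for all $v$. Theorem 3.9 gives a vector $v$ of length $R/n$ with $|F(a+v)-F(a-v)|=2R/n$. The error is at least $R/n$ at one of these two points. ∎

## 6 Ablation of the hypotheses

We weaken the three hypotheses of the two-thirds law one at a time. In each example $k=n-1$ and $n\ge4$, so the law would predict a bypass of dimension $n-3$.

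### 6.1 Role of the regularity

The Nash–Kuiper theorem [18, 15] says that a closed Riemannian $n$-manifold with a smooth embedding in $\mathbb R^{n+1}$ also has a $C^1$ isometric embedding there. Apply it to a flat torus, lift the embedding to a periodic map $\mathbb R^n\to\mathbb R^{n+1}$, and delete the last coordinate. The resulting map is $C^1$ and 1-Lipschitz, with $\dim W_x\ge n-1$. It is bounded, so it has no bypass. Continuity of the Jacobian is therefore insufficient, although it suffices when $k=n$.

### 6.2 Role of exact isometry

Mollify the preceding periodic map. The result is smooth, bounded and 1-Lipschitz, and its Jacobian converges uniformly to the original one. For every $\varepsilon>0$, we obtain a smooth bypass-free map with $n-1$ singular values in $[1-\varepsilon,1]$ everywhere.

### 6.3 Role of the Lipschitz bound

For even $n$, consider $F(x)=e^{i|x|^2}x$ on $\mathbb C^{n/2}$. Its Jacobian at $x$ preserves the norm of every vector orthogonal to $x$. The map is analytic and is not affine on any line through the origin, so it has no bypass.

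## 7 Discussion and future work

Smoothness limits exact gradient norm preservation in a precise way. In a bypass-free 1-Lipschitz network of constant width, a fixed isometric subspace can occupy half of the dimensions, and a moving one can occupy two thirds. With creases, it can occupy all of them.

Theorem 3.6 holds for all dimensions, but we have not evaluated $D(p,r)$ in general. For $p=1$, this is a constrained form of Hurwitz's problem on products of sums of squares. It would also be useful to quantify how large the higher derivatives must be in the approximate examples of Section 6.2. Finally, we have not run training experiments. Whether the layers of Section 4 are useful as smooth activations remains to be tested.

## Appendix A. Proof of Theorem 3.9 and of Theorem 3.6, part 1

We first find directions in $W_x$ along which the second derivative vanishes. A maximum principle then turns these directions into segments.

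**LEMMA A.1.** Let $F$ be a $C^2$ map into $\mathbb R^m$, defined near $a\in\mathbb R^n$. Suppose that $\|F'(x)\|_2\le1$ and $\dim W_x=k$ for all $x$ near $a$. Then $W_a$ carries a Lagrange pair $(\alpha,\gamma)$ of type $(m-k,n-k)$ such that $\alpha(u,u)=0$ implies $F''(a)(u,u)=0$.

*Proof.* Put $J=F'$, $H=I_n-J^\top J$ and $r=n-k$. Let the columns of $P\in\mathbb R^{n\times r}$ be a basis of $W_a^\perp$. Near $a$, the matrix $P^\top HP$ is positive definite, so

$$
C=(P^\top HP)^{-1/2}P^\top H\in\mathbb R^{r\times n}
$$

is a $C^1$ function of $x$. If $r=0$, all terms involving $C$ are absent. The matrices $C^\top C$ and $H$ agree on the range of $P$ and on $\ker H$. These two spaces are complementary, so

$$
J^\top J+C^\top C=I_n. \tag{A.1}
$$

In particular, $C(a)u=0$ for $u\in W_a$.

Write $B=F''(a)$. For $u,v\in W_a$, put $\beta(u,v)=(\partial_uC)(a)v$, and let $S$ and $A$ be the symmetric and skew-symmetric parts of $\beta$. Define

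$$
\alpha(u,v)=\bigl(B(u,v),S(u,v)\bigr)\in\mathbb R^{m+r},\qquad\gamma(u,v)=\sqrt3\,A(u,v)\in\mathbb R^r.
$$

The last assertion of the lemma is then immediate. It remains to check the type of the pair and the identity (3.2).

**The values of $\alpha$ lie in a space of dimension $m-k$.** Fix $u\in W_a$ and $w\in\mathbb R^n$. Differentiate $|Ju|^2+|Cu|^2=|u|^2$ at $a$ in the direction $w$. Since $C(a)u=0$, we get $\langle B(w,u),J(a)u\rangle=0$.

Next, differentiate $\langle Ju,Jw\rangle+\langle Cu,Cw\rangle=\langle u,w\rangle$ at $a$ in the direction $u$. Using the previous equality, we obtain

$$
\langle B(u,u),J(a)w\rangle+\langle S(u,u),C(a)w\rangle=0.
$$

By polarization, every value of $\alpha$ is orthogonal to the range of $w\mapsto(J(a)w,C(a)w)$. This range has dimension $n$ by (A.1). Its orthogonal complement has dimension $m+r-n=m-k$, and we identify it isometrically with $\mathbb R^{m-k}$.

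**Identity (3.2) holds.** Fix $u,v\in W_a$ and put $f(t_1,t_2)=F(a+t_1u+t_2v)$. Subscripts on $f$ denote partial derivatives. For smooth maps, the product rule gives the classical identity

$$
\langle f_{11},f_{22}\rangle-|f_{12}|^2=\partial_1\partial_2\langle f_1,f_2\rangle-\tfrac12\partial_2^2|f_1|^2-\tfrac12\partial_1^2|f_2|^2.
$$

By mollification, it holds for $C^2$ maps in the sense of distributions. Using (A.1), with $C$ evaluated at $a+t_1u+t_2v$, it becomes

$$
\langle f_{11},f_{22}\rangle-|f_{12}|^2=\tfrac12\partial_2^2|Cu|^2+\tfrac12\partial_1^2|Cv|^2-\partial_1\partial_2\langle Cu,Cv\rangle. \tag{A.2}
$$

As $t=(t_1,t_2)\to0$,

$$
Cu=t_1\beta(u,u)+t_2\beta(v,u)+o(|t|),\qquad Cv=t_1\beta(u,v)+t_2\beta(v,v)+o(|t|).
$$

Each of the three products on the right of (A.2) is therefore a quadratic polynomial plus $o(|t|^2)$.

Test (A.2) against $\varepsilon^{-2}\varphi(t/\varepsilon)$, where $\varphi$ is smooth, compactly supported and has integral one. The second derivatives of this test function have $L^1$ norm $O(\varepsilon^{-2})$, so the remainders contribute $o(1)$. The left side of (A.2) is continuous. Letting $\varepsilon\to0$ gives

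$$
\begin{aligned}
&\langle B(u,u),B(v,v)\rangle-|B(u,v)|^2\\
&\qquad=|\beta(v,u)|^2+|\beta(u,v)|^2-\langle\beta(u,v),\beta(v,u)\rangle-\langle\beta(u,u),\beta(v,v)\rangle\\
&\qquad=|S(u,v)|^2+3|A(u,v)|^2-\langle S(u,u),S(v,v)\rangle.
\end{aligned}
$$

After rearrangement, this is (3.2). ∎

For the rest of this appendix, $F\in\mathcal S_k(\Omega,\mathbb R^m)$ and $s=s(n,m,k)$. We assume $s\ge1$, since otherwise there is nothing to prove. Recall that $F$ is $C^2$ on an open set $\Omega_0$ of full measure.

**LEMMA A.2.** For every $x\in\Omega_0$, there is an $s$-dimensional subspace $N_x\subseteq W_x$ such that $F''(x)(u,u)=0$ for all $u\in N_x$.

*Proof.* First suppose that $\dim W_x$ is constant near $x$, with value $k'\ge k$. Take the pair from Lemma A.1. By (3.2), $\alpha(u,u)=0$ implies $\alpha(u,\cdot)=0$. Hence

$$
N=\{u\in W_x:\ \alpha(u,u)=0\}
$$

is a linear subspace. The pair is nondegenerate on any complement of $N$. By monotonicity of $D$,

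$$
\dim N\ge k'-D(m-k',n-k')\ge k-D(m-k,n-k)=s.
$$

Such points $x$ are dense in $\Omega_0$. Indeed, $\dim W_x$ is integer-valued and upper semicontinuous, so it is constant near any point where it attains its minimum over an open set. For a general $x\in\Omega_0$, take a sequence of such points converging to $x$. Along a subsequence, the corresponding $s$-dimensional subspaces converge. The limit has the required properties because $F'$ and $F''$ are continuous on $\Omega_0$. ∎

**LEMMA A.3.** Suppose that $\Omega$ contains the closed ball $K$ of radius $R$ about $a$. For every subspace $Z\subseteq\mathbb R^n$ with $\dim Z<s$, there is a unit vector $u\in W_a\cap Z^\perp$ such that

$$
F(a+tu)=F(a)+tF'(a)u\qquad\text{for }|t|\le R/n.
$$

*Proof.* Translate so that $a=0$ and $F(0)=0$. Let $\Pi$ be the orthogonal projection onto $Z$, and define

$$
\Gamma(x)=\bigl(x,\ F(x),\ |x|^2-|F(x)|^2,\ |\Pi x|^2\bigr).
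$$

For each $x\in\Omega_0$, Lemma A.2 provides a unit vector $w\in N_x\cap Z^\perp$. It satisfies $F''(x)(w,w)=0$, $|F'(x)w|=1$ and $\Pi w=0$. Consequently,

$$
\Gamma''(x)(w,w)=0. \tag{A.3}
$$

**The point $\Gamma(0)=0$ lies in the convex hull of $\Gamma(\partial K)$.** Suppose not. This hull is compact, so some linear functional $\lambda$ is strictly negative on it. For small $\varepsilon>0$, the function

$$
\phi(x)=\lambda(\Gamma(x))+\varepsilon|x|^2
$$

satisfies $\phi(0)>\max_{\partial K}\phi$. For every sufficiently small $q\in\mathbb R^n$, the function $\phi(x)-\langle q,x\rangle$ then attains its maximum over $K$ at an interior point $x_q$, where $\nabla\phi(x_q)=q$.

The map $\nabla\phi$ is Lipschitz on $K$, so it sends the null set $K\setminus\Omega_0$ to a null set. We can therefore choose $q$ with $x_q\in\Omega_0$. The Hessian of $\phi$ at $x_q$ is negative semidefinite. But (A.3) gives a unit vector $w$ with $\phi''(x_q)(w,w)=2\varepsilon$, a contradiction.

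**The map $F$ is isometric on a polytope containing $0$.** We now have finitely many points $x_i\in\partial K$ and weights $\theta_i>0$, summing to one, with $\sum_i\theta_i\Gamma(x_i)=0$. The last component gives $x_i\in Z^\perp$. The other components give

$$
\sum_{i,j}\theta_i\theta_j\bigl(|x_i-x_j|^2-|F(x_i)-F(x_j)|^2\bigr)=2\sum_i\theta_i\bigl(|x_i|^2-|F(x_i)|^2\bigr)=0.
$$

Every term on the left is nonnegative, because $F$ is 1-Lipschitz on $K$. Thus $F$ preserves all distances between the $x_i$.

A standard argument extends this to their convex hull. Let $x=\sum_i\mu_ix_i$ be a convex combination, and put $y=\sum_i\mu_iF(x_i)$. The variances $\sum_i\mu_i|x-x_i|^2$ and $\sum_i\mu_i|y-F(x_i)|^2$ depend only on pairwise distances, so they are equal. Hence

$$
|F(x)-y|^2=\sum_i\mu_i|F(x)-F(x_i)|^2-\sum_i\mu_i|x-x_i|^2\le0.
$$

So $F$ is affine on the hull. It is also isometric there, since $|\sum_i c_ix_i|^2=-\frac12\sum_{i,j}c_ic_j|x_i-x_j|^2$ whenever $\sum_i c_i=0$, and the same identity holds for the $F(x_i)$.

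**The polytope contains a long segment through $0$.** By Carathéodory's theorem, $0$ is a convex combination of at most $n+1$ of the $x_i$. One of them, say $x_1$, has weight $\mu\ge1/(n+1)$, and $\mu<1$ because $x_1\ne0$. The hull contains both $x_1$ and $-\frac{\mu}{1-\mu}x_1$, where $\frac\mu{1-\mu}\ge\frac1n$. The vector $u=x_1/R$ has all the required properties. ∎

*Proof of Theorem 3.9.* Apply Lemma A.3 successively with $Z=\operatorname{span}(u_1,\dots,u_{i-1})$, for $i=1,\dots,s$. ∎

*Proof of Theorem 3.6, part 1.* Apply Theorem 3.9 at $a=0$ with $R=1,2,\dots$. A subsequence of the resulting frames converges to an orthonormal frame $u_1,\dots,u_s$ in $W_0$. By continuity, $F(tu_i)=F(0)+tF'(0)u_i$ for every $t\in\mathbb R$. Lemma 3.3 gives the bypass. ∎

## Appendix B. Proof of Lemma 3.5

**Part 1.** The equality $D(0,r)=0$ follows from the definition. Suppose that a nondegenerate pair of type $(p,r)$ exists on $\mathbb R^d$, with $d>p+r$. Let $u$ minimize $|\alpha(u,u)|^2$ on the unit sphere, and call the minimum $\mu>0$.

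The conditions $\alpha(u,v)=0$ and $\gamma(u,v)=0$ are $p+r$ linear equations in $v$. They have a unit solution, and we choose its sign so that $\langle u,v\rangle\ge0$. By (3.2), $\langle\alpha(u,u),\alpha(v,v)\rangle=0$. For $t>0$, it follows that

$$
\mu+t^4|\alpha(v,v)|^2=|\alpha(u+tv,u+tv)|^2\ge\mu|u+tv|^4\ge\mu(1+2t^2).
$$

This is false for small $t$.

**Part 2.** The orthogonal direct sum of nondegenerate pairs is a nondegenerate pair, and dimensions and types add. The pairs (4.3) have type $(1,j)$ and dimension $j+1$, for $j\in\{0,1,3,7\}$. Summing $p$ of them attains the bound of part 1.

If $r\le p$, the values $0$ and $1$ suffice. If $r\le7p-10$, write $r=7a+b$ with $0\le b\le6$. For $b\ne5$, the number $b$ is a sum of two numbers from $\{0,1,3\}$, and $a\le p-2$. For $b=5=3+1+1$, we have $a\le p-3$. In both cases, we complete the sum with zeros.

**Part 3.** Existence follows from part 2. Conversely, take a nondegenerate pair of type $(1,r)$ on $\mathbb R^{r+1}$. By (3.2), $\alpha(u,u)\alpha(v,v)\ge0$, so the scalar form $\alpha$ is definite. After changing its sign and the basis, it is the Euclidean inner product. The bilinear map

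$$
(\alpha,\gamma):\mathbb R^{r+1}\times\mathbb R^{r+1}\to\mathbb R^{r+1}
$$

then satisfies $|(\alpha,\gamma)(u,v)|=|u||v|$. Hurwitz's theorem [13] states that such a bilinear map exists only if $r+1\in\{1,2,4,8\}$. ∎
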